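\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assu}{Assumption}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rema}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\empi}{\hat{\mathbb P}_N}
\newcommand{\ball}[1]{\mathcal P^{#1}_{N,\epsilon}}

\title{An Elementary Derivation of Two-Stage Worst-Case Distributions\\
over 1-Wasserstein and 2-Wasserstein Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Byeon's characterization of the worst-case
distributions of a two-stage problem over 1- and 2-Wasserstein balls, when the
uncertain right-hand side ranges over the whole space or the nonnegative
orthant. The proof uses neither the Wasserstein strong duality theorem nor
subdifferential calculus. The 1-Wasserstein case follows from two pointwise
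inequalities. The 2-Wasserstein case requires one further step: maximizing
$u+\epsilon\sqrt v$ over a compact convex set in the plane. The maximizer gives
the worst-case distribution, the worst-case expectation and the Lagrange
multiplier, which turns out to be unique.
\end{abstract}

\section{Introduction}

In two-stage distributionally robust optimization (TSDRO), a first-stage
decision is charged its largest expected recourse cost over a family of
distributions. Byeon \cite{byeon} determined the distributions responsible for
this cost when the family is an $r$-Wasserstein ball around an empirical
distribution. For $r=1$, the worst case may be reached only by sending a
vanishing mass to infinity. For $r=2$, it is always attained, by displacements
whose scale is set by a Lagrange multiplier. This characterization,
Propositions 2--4 of \cite{byeon}, is the main result of that paper. We prove all
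of it by a direct argument.

\subsection{Problem statement}

Let $\Xi\subseteq\R^k$ be closed, let $\zeta^1,\dots,\zeta^N\in\Xi$ be samples,
and put $\empi:=\frac1N\sum_i\delta_{\zeta^i}$. Fix a radius $\epsilon>0$ and an
$l_p$-norm $\|\cdot\|$ with $p\in[1,\infty]$. The ball $\ball r$ consists of the
Borel distributions $\mathbb P$ on $\Xi$ for which
\begin{equation}\label{eq:wass}
\inf_\gamma\int\|\xi-\zeta\|^r\,\mathrm d\gamma(\xi,\zeta)\le\epsilon^r,
\end{equation}
where $\gamma$ ranges over the couplings of $\mathbb P$ and $\empi$. TSDRO
minimizes $c^\top x+V_r(x)$ over the feasible first-stage decisions $x$, where
\[
V_r(x):=\sup_{\mathbb P\in\ball r}\E_{\mathbb P}[Z(x,\tilde\xi)],\qquad
Z(x,\xi):=\inf_{y\in\mathcal K_y}\{f^\top y: Wy\ge Tx+\xi\},
\]
and $\mathcal K_y$ is a closed convex cone. Our task is to evaluate $V_r(x)$ for
a fixed $x$ and to find distributions that attain or approach it.

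\subsection{Motivating example}

Take one sample at the origin of $\R$ and the cost $\max\{0,\xi-1\}$, a standard
test case (cf.\ \cite{tutorial}). Moving a mass $m\in(0,1]$ a distance $t$ to the
right yields an expected cost of at least $m(t-1)$. If we choose $m$ first and
then spend the whole budget, so that $mt^r=\epsilon^r$, this bound becomes
\[
-m+\epsilon\quad(r=1),\qquad\qquad -m+\epsilon\sqrt m\quad(r=2).
\]
The first expression approaches its supremum only as $m\to0$. The second has a
positive maximizer, because the square root has infinite slope at zero. Our proof
makes its choices in the same order. It first assigns masses to the affine pieces
of $Z(x,\cdot)$ and then lets the budget determine the displacements.

\subsection{Related Literature}

The proof in \cite{byeon} starts from strong duality for Wasserstein balls
\cite{blanchet,gao}. For $r=1$, it also uses a finiteness criterion from
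\cite{bfk}, the equality cases of H\"older's inequality, and an exchange of a
limit with a maximum. For $r=2$, it computes a conjugate function and extracts
the masses from the subdifferential of a supremum over an infinite index set.

Zhang, Yang and Gao \cite{zhang} give a short proof of strong duality, which
shortens the first of these steps and leaves the others in place. For general
losses, Gao and Kleywegt \cite{gao} construct worst-case distributions from the
optimality condition of the dual problem, and Yue, Kuhn and Wiesemann \cite{yue}
prove existence by weak compactness. Finite-dimensional programs over masses and
displacements appear in \cite{esfahani,chen}. They assume a loss with finitely
many concave pieces, which a conic recourse function need not have.

Two ideas used below are borrowed. One is to write a convex function as a
supremum of affine functions and apply H\"older's inequality to each, so that the
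radius multiplies a norm of the dual variable. Wozabal \cite{wozabal} does this
for convex risk measures; see also \cite[Proposition 6.17]{ksw} and, for the
first-order analogue with smooth losses, \cite{bartl}. The other is the textbook
reading of a multiplier as the slope of a supporting line
\cite[Section 5.3]{boyd}.

\subsection{Contributions}

The main simplification concerns $r=2$. Instead of obtaining the multiplier from
a duality theorem and recovering the masses from it, we obtain the masses from a
maximization in the plane and \emph{define} the multiplier by the budget
equation. One derivative along a line segment then certifies optimality. Strong
duality, uniqueness of the multiplier and a multiplier-free formula for $V_2(x)$
come out as conclusions. For $r=1$, the ingredients are known, and we arrange them
so that one estimate covers both the attained and the asymptotic case.

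No result of \cite{byeon} or \cite{bfk} is assumed. We quote three textbook facts,
each stated where it is used: finite sublinear functions are support functions,
optimal couplings exist, and convex hulls of compact sets in $\R^2$ are compact.

\subsection{Notation}

We mostly keep the notation of \cite{byeon}. The dual norm of $\|\cdot\|$ is
$\|\cdot\|_q$, the dual cone of $\mathcal K_y$ is $\mathcal K_y^*$, and
$\delta_\xi$ is the unit mass at $\xi$. Sums over $i$ run over
$[N]:=\{1,\dots,N\}$. By \emph{weights} on a set we mean a finitely supported
probability distribution on it.

\section{Preliminaries and assumptions}

Let $\Pi:=\{\pi\in\R^k_+: f-W^\top\pi\in\mathcal K_y^*\}$ be the set of
second-stage dual solutions.

\begin{assu}\label{assu}
The second-stage problem is feasible for every right-hand side, and $\Pi$
contains a nonzero vector.
\end{assu}

\noindent This assumption is in force throughout. It is implied by Assumption 1 of
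\cite{byeon}, where $\Pi$ must have an interior point. It gives the usual
representation
\begin{equation}\label{eq:Z}
Z(x,\xi)=\max_{\pi\in\Pi}\pi^\top(Tx+\xi),\qquad \Pi\text{ compact}.
\end{equation}
Indeed, $\varphi(b):=\inf\{f^\top y:y\in\mathcal K_y,\ Wy\ge b\}$ is sublinear,
and $\pi^\top b\le\varphi(b)<\infty$ for $\pi\in\Pi$. A finite sublinear function
on $\R^k$ is the support function of the compact set
$\{\pi:\pi^\top b\le\varphi(b)\ \forall b\}$
\cite[Corollaries 13.2.1 and 13.2.2]{rock}. Membership in this set means that
$\pi^\top(Wy-s)\le f^\top y$ for all $y\in\mathcal K_y$ and $s\ge0$, that is,
$\pi\in\Pi$. By \eqref{eq:Z}, $Z(x,\cdot)$ is Lipschitz, so all expectations below
are finite.

For a continuous nonnegative cost on a Polish space, an optimal coupling exists
\cite[Theorem 4.1]{villani}, so the infimum in \eqref{eq:wass} is attained. Hence
$\mathbb P\in\ball r$ if and only if there is a random pair $(I,\tilde\xi)$ in
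$[N]\times\Xi$ such that
\begin{equation}\label{eq:coupling}
I\text{ is uniform},\qquad \tilde\xi\sim\mathbb P,\qquad
\E\|\tilde\xi-\zeta^I\|^r\le\epsilon^r.
\end{equation}

With $x$ fixed, we write
\[
\ell_i(\pi):=\pi^\top(Tx+\zeta^i),\qquad
z_i:=Z(x,\zeta^i)=\max_{\pi\in\Pi}\ell_i(\pi),\qquad
\bar z:=\frac1N\sum_i z_i,\qquad
L:=\max_{\pi\in\Pi}\|\pi\|_q>0.
\]
For each $\pi\in\Pi$, fix any vector $d_\pi\ge0$ with $\|d_\pi\|=1$ and
$\pi^\top d_\pi=\|\pi\|_q$. One exists because $\pi\ge0$: maximize $\pi^\top d$
over the unit sphere and replace the entries of a maximizer by their absolute
values. For $q<\infty$ and $\pi\ne0$, the vector $\pi^{q-1}/\|\pi\|_q^{q-1}$ used
in \cite{byeon} is one such choice.

\section{$\Xi=\R^k$ or $\Xi=\R^k_+$}

For these two supports, everything rests on the following inequalities, valid for
each $i\in[N]$:
\begin{align}
&\text{for every $\xi\in\Xi$ there is $\pi\in\Pi$ with}
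 &Z(x,\xi)&\le\ell_i(\pi)+\|\xi-\zeta^i\|\,\|\pi\|_q;\label{eq:up}\\
&\text{for every $\pi\in\Pi$ and $t\ge0$,}
 &Z(x,\zeta^i+td_\pi)&\ge\ell_i(\pi)+t\|\pi\|_q.\label{eq:low}
\end{align}
For \eqref{eq:up}, take a maximizer in \eqref{eq:Z} and apply H\"older's
inequality to $\pi^\top(\xi-\zeta^i)$. For \eqref{eq:low}, insert the given $\pi$
in \eqref{eq:Z}. The point $\zeta^i+td_\pi$ lies in $\Xi$ because $d_\pi\ge0$.

\subsection{$r=1$}

Let $\Pi^*:=\{\pi\in\Pi:\|\pi\|_q=L\}$ and
$\Pi^*_{i,x}:=\{\pi\in\Pi:\ell_i(\pi)=z_i\}$. The next statement contains
Propositions 2 and 3 of \cite{byeon}. It is proved in Appendix \ref{app:1}.

\begin{prop}\label{prop:1}
We have $V_1(x)=\bar z+\epsilon L$. For every $j\in[N]$, $\pi^*\in\Pi^*$ and
$\Delta\in(0,\frac1N]$, the distribution
\[
\mathbb Q_{x,\Delta}:=\empi-\Delta\,\delta_{\zeta^j}
 +\Delta\,\delta_{\zeta^j+\frac\epsilon\Delta d_{\pi^*}}
\]
belongs to $\ball1$ and satisfies
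\begin{equation}\label{eq:gap}
\E_{\mathbb Q_{x,\Delta}}[Z(x,\tilde\xi)]
 \ge\bar z+\epsilon L-\Delta\big(z_j-\ell_j(\pi^*)\big).
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] If $\pi^*\in\Pi^*\cap\Pi^*_{j,x}$, then every $\mathbb Q_{x,\Delta}$
attains $V_1(x)$. This includes $\Delta=\frac1N$, which replaces the sample
$\zeta^j$ by $\zeta^j+\epsilon Nd_{\pi^*}$.
\item[(ii)] If $\Pi^*\cap\Pi^*_{i,x}=\emptyset$ for all $i\in[N]$, then no
distribution in $\ball1$ attains $V_1(x)$, while the expected cost under
$\mathbb Q_{x,\Delta}$ tends to $V_1(x)$ as $\Delta\to0$.
\end{enumerate}
\end{prop}

\begin{rema}
The formula for $V_1(x)$ on $\R^k$ and the device of an escaping atom go back at
least to \cite{esfahani}. For finitely many affine pieces, a dichotomy of the form
(i)--(ii) is also stated in \cite[Appendix B]{chen}, which refers to
\cite[Theorem 9]{ske} for the method of proof.
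\end{rema}

\subsection{$r=2$}

As in \cite{byeon}, an \emph{optimal Lagrange multiplier} is a minimizer over
$\lambda\ge0$ of
\[
D(\lambda):=\epsilon^2\lambda+\frac1N\sum_i\sup_{\xi\in\Xi}
 \big\{Z(x,\xi)-\lambda\|\xi-\zeta^i\|^2\big\}.
\]
We do not assume that a minimizer exists or that the minimum equals $V_2(x)$. For
$\lambda>0$, let
\[
\Pi^*_{i,x,\lambda}:=\arg\max_{\pi\in\Pi}
 \Big\{\ell_i(\pi)+\frac{\|\pi\|_q^2}{4\lambda}\Big\}.
\]
Our construction takes place in the Minkowski average
\[
K:=\frac1N\sum_i\operatorname{conv}
 \big\{\big(\ell_i(\pi),\|\pi\|_q^2\big):\pi\in\Pi\big\}
 \ \subseteq\ \R\times[0,L^2].
\]
The convex hull of a compact subset of $\R^2$ is compact
\cite[Theorem 17.2]{rock}, so $K$ is compact and convex. Choose a maximizer
$(u^*,v^*)$ of $u+\epsilon\sqrt v$ over $K$. By the definition of $K$, there are
weights $\mu^1,\dots,\mu^N$ on $\Pi$ with
\begin{equation}\label{eq:mu}
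u^*=\frac1N\sum_i\sum_\pi\mu^i_\pi\,\ell_i(\pi),\qquad
v^*=\frac1N\sum_i\sum_\pi\mu^i_\pi\,\|\pi\|_q^2.
\end{equation}
The next statement contains Proposition 4 of \cite{byeon}. It is proved in
Appendix \ref{app:2}.

\begin{prop}\label{prop:2}
The number $\lambda^*:=\sqrt{v^*}/(2\epsilon)$ is positive, and the following
hold.
\begin{enumerate}
\item[(i)] Each $\mu^i$ is supported on $\Pi^*_{i,x,\lambda^*}$, and
\begin{equation}\label{eq:budget}
\frac1N\sum_i\sum_\pi\mu^i_\pi\frac{\|\pi\|_q^2}{4(\lambda^*)^2}=\epsilon^2.
\end{equation}
\item[(ii)] We have $V_2(x)=u^*+\epsilon\sqrt{v^*}=D(\lambda^*)$, and this value
is attained in $\ball2$ by
\[
\mathbb Q_x:=\frac1N\sum_i\sum_\pi\mu^i_\pi\,
 \delta_{\zeta^i+\frac{\|\pi\|_q}{2\lambda^*}d_\pi}.
\]
\item[(iii)] $\lambda^*$ is the unique optimal Lagrange multiplier.
\end{enumerate}
\end{prop}

\begin{rema}
The two formulas explain the contrast studied in \cite{byeon}. For $r=1$, the
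radius multiplies the constant $L$ and cannot influence the choice of $x$. For
$r=2$, it multiplies a root-mean-square norm of dual solutions, whose weights
depend on $x$ and $\epsilon$.
\end{rema}

\subsection{Example: single-scenario newsvendor problem}

Let $\Xi=\R$ and $N=1$, and let the sample $\zeta$ be the negative of the observed
demand. With unit cost $\mathtt c$ and price $\mathtt p$, where
$0<\mathtt c<\mathtt p$, the newsvendor model of \cite{byeon} is
\begin{equation}\label{eq:news}
\min_{x\ge0}\ (\mathtt c-\mathtt p)x+V_r(x),\qquad
Z(x,\xi)=\mathtt p\max\{x+\xi,0\}.
\end{equation}
Here $\Pi=[0,\mathtt p]$. The formulas above recover Proposition 5 of
\cite{byeon} without computing a multiplier; see Appendix \ref{app:3}.

\begin{prop}\label{prop:3}
The unique solution of \eqref{eq:news} is
\[
\max\{0,-\zeta\}\quad\text{if }r=1,\qquad\quad
\max\Big\{0,-\zeta-\frac\epsilon2
 \sqrt{\frac{\mathtt p}{\mathtt p-\mathtt c}}\Big\}\quad\text{if }r=2.
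\]
\end{prop}

\noindent The first solution is written as $-\zeta$ in \cite{byeon}, which
presumes that the observed demand is nonnegative.

\section{Discussion on general $\Xi$}

The support enters the proofs only through the requirement that the rays
$\{\zeta^i+td_\pi:t\ge0\}$ lie in $\Xi$. Propositions \ref{prop:1} and
\ref{prop:2} therefore hold, with the same proofs, for every closed $\Xi$ with
$\Xi+\R^k_+\subseteq\Xi$, convex or not.

For $r=1$, a single ray suffices. If $\Xi$ contains the ray of some pair
$(j,\pi^*)\in[N]\times\Pi^*$, then Proposition \ref{prop:1} holds with
$(j,\pi^*)$ restricted to such pairs. This covers the conic supports mentioned in
\cite[Remark 1]{byeon}.

For an arbitrary closed $\Xi$, the quantities $\bar z+\epsilon L$ and
$u^*+\epsilon\sqrt{v^*}$ remain upper bounds on $V_1(x)$ and $V_2(x)$, since
restricting the support can only shrink the ball.

\appendix

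\section{Proof of Proposition \ref{prop:1}}\label{app:1}

Let $\mathbb P\in\ball1$, take $(I,\tilde\xi)$ as in \eqref{eq:coupling}, and put
$\tau:=\|\tilde\xi-\zeta^I\|$. By \eqref{eq:up},
\begin{equation}\label{eq:lip}
Z(x,\tilde\xi)\le z_I+L\tau,\qquad\text{hence}\qquad
\E[Z(x,\tilde\xi)]\le\bar z+L\,\E[\tau]\le\bar z+\epsilon L.
\end{equation}
The distribution $\mathbb Q_{x,\Delta}$ moves a mass $\Delta$ over a distance
$\epsilon/\Delta$, so it lies in $\ball1$. Its expected cost is
$\bar z+\Delta\big(Z(x,\zeta^j+\frac\epsilon\Delta d_{\pi^*})-z_j\big)$, and
\eqref{eq:low} gives \eqref{eq:gap}. Together, \eqref{eq:gap} and \eqref{eq:lip}
prove the formula for $V_1(x)$, part (i), and the limit in part (ii).

Finally, suppose that $\mathbb P$ attains $V_1(x)$. Then \eqref{eq:lip} forces
$\E[\tau]=\epsilon>0$ and $Z(x,\tilde\xi)=z_I+L\tau$ almost surely. Pick an
outcome $(i,\xi)$ at which this equality holds and $\tau>0$. The vector $\pi$
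supplied by \eqref{eq:up} satisfies
\[
z_i+L\tau\le\ell_i(\pi)+\|\pi\|_q\tau.
\]
Since $\ell_i(\pi)\le z_i$ and $\|\pi\|_q\le L$, both must be equalities. Thus
$\pi\in\Pi^*\cap\Pi^*_{i,x}$, which is impossible in case (ii).\qed

\section{Proof of Proposition \ref{prop:2}}\label{app:2}

For $\lambda>0$, inequalities \eqref{eq:up} and \eqref{eq:low} give the two
directions of the first equality in
\[
\sup_{\xi\in\Xi}\big\{Z(x,\xi)-\lambda\|\xi-\zeta^i\|^2\big\}
=\max_{\pi\in\Pi,\ t\ge0}\big\{\ell_i(\pi)+t\|\pi\|_q-\lambda t^2\big\}
=\max_{\pi\in\Pi}\Big\{\ell_i(\pi)+\frac{\|\pi\|_q^2}{4\lambda}\Big\}.
\]
(This identity is derived by conjugacy in \cite{byeon}.) A linear function is
maximized over $K$ one summand at a time, so
\begin{equation}\label{eq:D}
D(\lambda)=\epsilon^2\lambda+\max_{(u,v)\in K}\Big\{u+\frac v{4\lambda}\Big\}.
\end{equation}

\emph{Part (i).} Let $(u,v)\in K$. Since $K$ is convex, the function
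\[
h(\theta):=u^*+\theta(u-u^*)+\epsilon\sqrt{v^*+\theta(v-v^*)},
\qquad\theta\in[0,1],
\]
is maximal at $\theta=0$. If $v^*$ were zero, a point of $K$ with $v=L^2$ would
give $h(\theta)-h(0)=\theta(u-u^*)+\epsilon L\sqrt\theta>0$ for small $\theta>0$.
Hence $v^*>0$ and $\lambda^*>0$. As $\epsilon/(2\sqrt{v^*})=1/(4\lambda^*)$, the
inequality $h'(0)\le0$ reads
\begin{equation}\label{eq:tangent}
u+\frac v{4\lambda^*}\le u^*+\frac{v^*}{4\lambda^*}
\qquad\text{for all }(u,v)\in K.
\end{equation}
If some $\mu^i$ had mass outside $\Pi^*_{i,x,\lambda^*}$, moving that mass into
$\Pi^*_{i,x,\lambda^*}$ in \eqref{eq:mu} would produce a point of $K$ violating
\eqref{eq:tangent}. Equation \eqref{eq:budget} says that
$v^*=4\epsilon^2(\lambda^*)^2$, which is the definition of $\lambda^*$.

\emph{Part (ii).} By \eqref{eq:budget}, $\mathbb Q_x\in\ball2$. Every pair in
\eqref{eq:coupling} with $r=2$ satisfies
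\[
\E[Z(x,\tilde\xi)]\le\epsilon^2\lambda^*
 +\E\big[Z(x,\tilde\xi)-\lambda^*\|\tilde\xi-\zeta^I\|^2\big]\le D(\lambda^*).
\]
Using \eqref{eq:low} and \eqref{eq:mu} on the left, and \eqref{eq:D} and
\eqref{eq:tangent} on the right, we obtain
\[
u^*+\frac{v^*}{2\lambda^*}
\ \le\ \E_{\mathbb Q_x}[Z(x,\tilde\xi)]
\ \le\ V_2(x)\ \le\ D(\lambda^*)
\ =\ \epsilon^2\lambda^*+u^*+\frac{v^*}{4\lambda^*}.
\]
Both ends equal $u^*+2\epsilon^2\lambda^*=u^*+\epsilon\sqrt{v^*}$, so equality
holds throughout.

\emph{Part (iii).} Since $L>0$, \eqref{eq:low} gives $D(0)=\infty$. For
$\lambda>0$, inserting $(u^*,v^*)$ in \eqref{eq:D} gives
\[
D(\lambda)\ge\epsilon^2\lambda+u^*+\frac{v^*}{4\lambda}
=D(\lambda^*)+\frac{\epsilon^2(\lambda-\lambda^*)^2}{\lambda}.
\]
Thus $\lambda^*$ is the only minimizer of $D$.\qed

\section{Proof of Proposition \ref{prop:3}}\label{app:3}

For $r=1$, Proposition \ref{prop:1} turns the objective into
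$(\mathtt c-\mathtt p)x+\mathtt p\max\{x+\zeta,0\}+\epsilon\mathtt p$. This
decreases strictly up to $x=-\zeta$ and increases strictly afterwards, which gives
the first formula.

For $r=2$, write the mean of given weights on $[0,\mathtt p]$ as $\mathtt ps^2$
with $s\in[0,1]$. Their second moment is at most $\mathtt p^2s^2$, with equality
for weights on $\{0,\mathtt p\}$. Proposition \ref{prop:2} therefore gives
$V_2(x)=\mathtt p\max_{s\in[0,1]}\{(x+\zeta)s^2+\epsilon s\}$. With
$s_0:=\sqrt{(\mathtt p-\mathtt c)/\mathtt p}\in(0,1)$, the objective is the convex
function
\[
g(x)=\mathtt p\max_{s\in[0,1]}\big\{(x+\zeta)s^2+\epsilon s-s_0^2x\big\}
\ \ge\ \mathtt p\,(\zeta s_0^2+\epsilon s_0).
\]
The lower bound does not depend on $x$. It is attained exactly when $s_0$ is a
maximizer. This requires $2(x+\zeta)s_0+\epsilon=0$, and that condition also
suffices because it makes the quadratic concave. Hence
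$x_0:=-\zeta-\epsilon/(2s_0)$ is the unique minimizer of $g$ on $\R$. By
convexity, $\max\{0,x_0\}$ is its unique minimizer on $[0,\infty)$.\qed

\end{document}
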